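# Sharp Orders of Superconvergence of Multipoint Iterative Methods for Solving Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

***Abstract*—A method without memory that uses $n$ evaluations cannot have order above $2^{n-1}$ at every simple root, but it can on exceptional classes of functions. Suppose that the derivatives of $f$ at the unknown root $\alpha$ satisfy $m$ independent relations, and let $P_0=1$, $P_1=m+1$, $P_n=(m+2)P_{n-1}-mP_{n-2}$. We prove that no deterministic method with $n$ evaluations has order above $P_n$ on such a class, in two settings: affine relations with arbitrary adaptive continuous linear functionals, and smooth relations with Hermite data. For every $m$ the bound is attained on a suitable class, by a method that is also optimal in the sense of Kung and Traub. The limiting efficiency index 2 is thus replaced by $(m+2+\sqrt{m^2+4})/2$. For the single relation $f^{(k)}(\alpha)=0$ and Hermite data we find the exact maximal order. One optimal method attains it for all $k\ge2$ without being told which relation holds.**

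***Index Terms*—Multipoint method, Simple root, Optimal order, Superconvergence, Kung–Traub bound.**

## I. Introduction

Iterative methods for a simple root $\alpha$ of a nonlinear equation

$$f(x)=0, \tag{1}$$

where $f$ is real analytic near $\alpha$, are compared through their order $p$ and the number $n$ of evaluations per step. Kung and Traub [2] constructed methods without memory of order $2^{n-1}$, now called optimal, and conjectured that no higher order is possible. Woźniakowski [3] proved this for Hermite information. Colbrook [4] recently proved the full conjecture; see also Castro Marín [5]. Ostrowski's efficiency index $p^{1/n}$ [6] therefore stays below 2.

These theorems concern the order that holds for all functions. Write $c_k=f^{(k)}(\alpha)/(k!f'(\alpha))$. Thangkhenpau and Panday [1] developed optimal families of orders four and eight. By their equations (7) and (39), the members they test, PFM4 and PFM8, have error constants $-c_2c_3$ and $-c_2^2c_3c_4$. For $x+\sin^2x$, where $c_3=0$, their tables record computational orders 5 and 9. We call such an excess *superconvergence*. Other instances are known: Newton's method is cubic when $c_2=0$ [7], and Babajee [8] exceeded the Kung–Traub bound for quadratic equations. We ask how large the excess can be on a class of given size.

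A *method with $n$ evaluations* receives a point $x_0$, obtains numbers $L_1f,\dots,L_nf$, and returns a point $T_f(x_0)$. Each $L_i$, and the output, is determined by $x_0$ and the numbers already obtained. No regularity of these rules is assumed. We distinguish two kinds of data.

- *Linear information:* the $L_i$ are real linear functionals, continuous on entire functions under locally uniform convergence. This covers derivatives of any order at any real points.
- *Hermite information:* $L_if=f^{(\nu)}(y_i)$, where $y_i$ is real and $\nu$ is the number of indices $j<i$ with $y_j=y_i$. PFM4 and PFM8 are of this kind.

The method has *order $q$* at $(f,\alpha)$ if $T_f(x_0)-\alpha=O(|x_0-\alpha|^q)$ as $x_0\to\alpha$. It has order $q$ on a class if it does so at each member. A *class of codimension $m$* is a nonempty set of the form

$$\mathcal C=\{(f,\alpha): f(\alpha)=0,\ z\in\Omega,\ R(z)=0\},\qquad z=\big(f'(\alpha),\dots,f^{(K)}(\alpha)\big). \tag{2}$$

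Here $\Omega\subset\{z\in\mathbb R^K:z_1\ne0\}$ is open, and $R:\Omega\to\mathbb R^m$ is smooth with derivative of rank $m$. Define $P_n=P_n(m)$ and $Q_n=Q_n(k)$ by $P_0=Q_0=1$ and

$$P_n=\sum_{j<n}P_j+mP_{n-1},\qquad Q_n=\sum_{j<n}Q_j+Q_{n-k}. \tag{3}$$

Throughout, terms with a negative index are zero. Note that $P_n(0)=2^{n-1}$ for $n\ge1$.

In this paper we prove that the order on a class of codimension $m$ is at most $P_n(m)$, provided that $R$ is affine or the information is Hermite. This holds even for methods designed for the class, and it is sharp for all $m$ and $n$. We also prove that $Q_n(k)$ is the exact maximal order of Hermite information on the class $c_k=0$. A single vanishing Taylor coefficient therefore changes the base of the exponential.

The case $m=0$ recovers Colbrook's theorem. We borrow from [4] the idea of keeping the root away from a finite set determined by the queries, and from [4], [10] the passage to one entire counterexample. Our extremal class consists of the functions $x-\varphi(x)$ with $\varphi$ an iteration of order $m+1$; related bounds for sequence acceleration are due to Trojan [9]. The main task here is to show that no other choice of $m$ relations does better.

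Section II constructs the methods and derives their error equation. Section III proves the upper bounds. Section IV applies the results to test functions and to the methods of [1], and Section V concludes.

## II. Development of Methods and Convergence Analysis

### A. Two Methods Based on Sparse Interpolation

Method I is meant for every $f$, and Method II exploits the relation $f'(\alpha)=1$. Put $\kappa=0$ for the first and $\kappa=1$ for the second, and write

$$f(\alpha+t)=\kappa t+\sum_{l\ge1}b_lt^{\sigma_l},\qquad b_l\neq0,\quad 0=\sigma_0<\sigma_1<\sigma_2<\cdots. \tag{4}$$

If the series terminates, the remaining $\sigma_l$ are infinite. Define

$$p_0=1,\qquad p_j=\sum_{l=1}^j(\sigma_l-\sigma_{l-1})\,p_{j-l}. \tag{5}$$

The methods do not know the exponents. They read them from the residuals.

*Start.* Method I evaluates $f(x_0)$ and $f'(x_0)$. It sets $\sigma_1=1$, $x_1=x_0$ (a double node) and $x_2=x_0-f(x_0)/f'(x_0)$. Method II evaluates $f(x_0)$ and sets $x_1=x_0-f(x_0)$.

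*Step.* Let $x_{j-1}$ be the latest point, where $j\le n$.

1. Evaluate $f(x_{j-1})$, and return $x_{j-1}$ if it is zero. Take for $p_{j-1}$ the integer nearest to $\log|f(x_{j-1})|/\log|f(x_0)|$, and solve (5) for $\sigma_{j-1}$.
2. For a trial root $a$, let $I_au$ be the combination of $(x-a)^{\sigma_1},\dots,(x-a)^{\sigma_{j-1}}$ that interpolates $u$ at $x_0,\dots,x_{j-2}$. Put $\Delta_au=(u-I_au)(x_{j-1})$.
3. Let $x_j$ be a real zero nearest to $x_{j-1}$ of the rational function $\Phi(a)=\Delta_a\big[f(x)-\kappa(x-a)\big]$.

The output is $x_n$, and $n$ evaluations are used. If a rule is undefined, the method returns $x_0$.

Near the root, Method II reads $p_1=1$ exactly when $f'(\alpha)\neq1$. In that event it continues from $x_0,x_1$ with the derivative-free method of [2], which has order $2^{n-1}$. This test-and-switch device is in the spirit of Hodges' superefficient estimator.

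### B. The Error Equation

*Theorem 1:* Let $f$ be real analytic with a simple root $\alpha$. Consider Method I with $n\ge2$, or Method II with $f'(\alpha)=1$. Put $e_j=x_j-\alpha$ and $\varepsilon=|e_0|$. For small $\varepsilon$, each new point with $\sigma_j<\infty$ satisfies

$$e_j=(-1)^j\omega_j\frac{b_j}{f'(\alpha)}\prod_{l=1}^je_{j-l}^{\,\sigma_l-\sigma_{l-1}}\,\big(1+O(\varepsilon)\big). \tag{6}$$

Here $\omega_j=(\sigma_j-\sigma_{j-1})/(\sigma_{j-1}-\sigma_{j-2})$, $j\ge2$, for Method I, and $\omega_j=1$, $j\ge1$, for Method II. Hence the order is exactly $p_n$ if $\sigma_n<\infty$. Otherwise the method returns $\alpha$.

*Proof:* For the starting step, the assertion follows from Taylor expansion. Assume it up to $x_{j-1}$, with $\sigma_{j-1}<\infty$. Then $|e_i|\asymp\varepsilon^{p_i}$ for $i<j$, so the exponents are read correctly. Moreover, $e_i=O(\varepsilon e_{i-1})$ for successive distinct nodes.

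Let $|a-\alpha|\le3|e_{j-1}|$ and $\tau_i=x_i-a$. Then $\tau_i=e_i(1+O(\varepsilon))$ for $i\le j-2$, and $|\tau_{j-1}|\le4|e_{j-1}|$.

Form the determinant $D(u)$ whose columns belong to $(x-a)^{\sigma_1},\dots,(x-a)^{\sigma_{j-1}},u$ and whose rows are the values at $x_{j-1},\dots,x_0$. For Method I the last two rows are the value at $x_0$ and $\tau_0$ times the derivative there. If $D_0$ is the minor without the first row and last column, then

$$\Delta_au=(-1)^{j-1}D(u)/D_0.$$

In a determinant of powers, any term that gives a larger exponent to a smaller $|\tau_i|$ is $O(\varepsilon)$ times the diagonal term. The double node contributes a $2\times2$ block, which multiplies the diagonal term by the difference of the last two exponents. Thus $D_0\ne0$.

Put $g(t)=\sum b_lt^{\sigma_l}$. Since $\Delta_a$ annihilates the first $j-1$ terms of $g(x-a)$, we get

$$\Delta_a[g(x-a)]=(-1)^{j-1}\omega_jb_j\prod_{l=1}^j\tau_{j-l}^{\,\sigma_l-\sigma_{l-1}}\,(1+O(\varepsilon)).$$

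This is zero if $\sigma_j=\infty$.

The other cofactors of the last column arise from $D_0$ by replacing one row with the row of $\tau_{j-1}$, so they are $O(\varepsilon D_0)$. Hence $\Delta_au=u(x_{j-1})+O(\varepsilon)$ when $u$ and $u'$ are bounded. Now

$$f(x)-\kappa(x-a)=g(x-a)+(a-\alpha)\int_0^1f'\big(x-\theta(a-\alpha)\big)\,d\theta .$$

Denoting the main term of (6) by $E$, we obtain

$$\frac{\Phi(a)}{f'(\alpha)}=(a-\alpha)(1+O(\varepsilon))-E\Big(\frac{x_{j-1}-a}{e_{j-1}}\Big)^{\sigma_1}(1+O(\varepsilon)). \tag{7}$$

Since $E=O(\varepsilon e_{j-1})$, the function $\Phi$ changes sign between $\alpha\pm|e_{j-1}|$. Thus $|x_j-\alpha|\le3|e_{j-1}|$. Equation (7) gives first $e_j=O(E)$ and then (6). If $\sigma_j=\infty$, it holds with $E=0$ and gives $x_j=\alpha$. ∎

*Remark 1:* Larger exponents give larger orders. Suppose that $\sigma_l\ge\sigma_l^*$ for all $l$, and let $p_j^*$ be defined from $\sigma^*$ by (5). Induction and summation by parts give

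$$p_j\ge\sum_{l=1}^j(\sigma_l-\sigma_{l-1})p^*_{j-l}=\sum_{l=1}^j\sigma_l\,(p^*_{j-l}-p^*_{j-l-1})\ge p_j^*.$$

*Particular Cases:*

(a) Taking $\sigma_l^*=l$ shows that both methods have order $2^{n-1}$ at every simple root, so both are optimal.

(b) If $c_k=0$, let $\sigma^*$ list the positive integers other than $k$. Then Method I has order $Q_n(k)$.

(c) For $m\ge1$, consider the class of codimension $m$ given by

$$f'(\alpha)=1,\qquad f''(\alpha)=\dots=f^{(m)}(\alpha)=0. \tag{8}$$

Taking $\sigma_l^*=m+l$ shows that Method II has order $P_n(m)$ on it.

## III. Optimality Analysis

Fix a class (2) and a method, extending its rules arbitrarily where they are undefined. In this section $1=p_0\le p_1\le\dots\le p_n$ are arbitrary exponents, and $\Sigma_i=\sum_{j<i}p_j$. Polynomials carry the Euclidean norm of their coefficients.

### A. Reduction to a Linear Estimate

For $G\in\mathbb R[\lambda]$ put $\langle G,w\rangle_\alpha=\big(G(d/dx)w\big)(\alpha)$. A polynomial $w$ *realises* a linear form $\phi$ on a space $U\subset\mathbb R[\lambda]$ at $\alpha$ if $\langle G,w\rangle_\alpha=\phi(G)$ for all $G\in U$. The linearised relations of the class form the $(m+1)$-dimensional space

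$$U(z)=\operatorname{span}\Big\{1,\ \sum_{j=1}^K\frac{\partial R_l}{\partial z_j}(z)\,\lambda^j\ \ (1\le l\le m)\Big\}.$$

Let $Z_0$ be a nonempty relatively open subset of $R^{-1}(0)$. Let $V$ be the space of real polynomials annihilated by the evaluations made in finitely many earlier runs of the method.

*Property (E):* For each such $V$ there are a finite-dimensional $W\subset V$, a finite set $X_0$, an integer $N\ge1$, and sets $X_j=X(L_1,\dots,L_j)\subset\mathbb C$ of at most $N$ points, for which the following holds. Let $\alpha_0\notin X_0$, $\eta>0$, $0\le i\le n$, and let $\varepsilon$ be small. Suppose that the real number $\alpha$ satisfies

$$|\alpha-\alpha_0|\le\varepsilon/2,\qquad \operatorname{dist}(\alpha,X_j)\ge\eta\,\varepsilon^{p_{j-1}}\quad(1\le j\le i). \tag{9}$$

Then every form of norm at most 1 on $U(z)$, $z\in Z_0$, is realised at $\alpha$ by some

$$w\in W_i:=W\cap\ker L_1\cap\dots\cap\ker L_i\quad\text{with}\quad\|w\|\le C\varepsilon^{-p_i}.$$

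The constant $C$ and the threshold for $\varepsilon$ may depend on $V,\alpha_0,\eta$, but not on $\alpha$, $z$ or the $L_j$.

*Lemma 1:* If (E) holds, there is $(f,\alpha)\in\mathcal C$, with $f$ entire, at which the method has no order $q>p_n$.

*Proof:* **Moving the root.** Let $(f,\alpha)\in\mathcal C$ with $f$ a polynomial. Suppose that a finite-dimensional space $W'$ of polynomials realises all forms on $U(z)$ at $\alpha$. Let $w\in W'$ be the solution of least norm of

$$\langle G,w\rangle_\alpha=-\langle G,f'\rangle_\alpha\qquad(G\in U(z)). \tag{10}$$

It depends smoothly on $(f,\alpha)$ nearby. Along the differential equation $df/d\alpha=w$, the derivatives of $f(\alpha)$ and $R(z)$ vanish by (10). So the root moves, the pair stays in $\mathcal C$, and every functional vanishing on $W'$ keeps its value.

**One round.** Start from a polynomial pair $(f_0,\alpha_0)\in\mathcal C$ with $z\in Z_0$, such that $V$ realises all forms on $U(z)$ at $\alpha_0$. After an arbitrarily small move within $V$, we may assume $\alpha_0\notin X_0$. Choose $\beta>0$ so small that every pair with $f\in f_0+W$, $\|f-f_0\|\le\beta$ and $|\alpha-\alpha_0|\le\beta$ has $z\in\Omega$, and has $z\in Z_0$ if it lies in $\mathcal C$. Run the method from $x=\alpha_0+\varepsilon$.

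We construct pairs $(f_i,\alpha_i)\in\mathcal C$ and constants $\eta_i>0$, independent of $\varepsilon$, such that:

- $f_i-f_0\in W$ and $\|f_i-f_0\|\le i\beta/(n+1)$;
- the first $i$ functionals chosen for $f_i$ are $L_1,\dots,L_i$;
- (9) holds with $\eta=\eta_i$ whenever $|\alpha-\alpha_i|\le\eta_i\varepsilon^{p_i}$.

For $i=0$ take $\eta_0=1/2$. At stage $i$, Property (E) bounds the speed of the motion with $W'=W_i$ by $C_i\varepsilon^{-p_i}$. Put

$$\theta_i=\min\{\eta_i,\ \beta/((n+1)C_i)\}.$$

The root can then be moved anywhere in $|\alpha-\alpha_i|\le\theta_i\varepsilon^{p_i}$, while $f$ changes by at most $\beta/(n+1)$. All these functions give the same first $i$ answers.

If $i<n$, they therefore lead to the same $L_{i+1}$. The middle half of the interval contains a point at distance at least $\theta_i\varepsilon^{p_i}/(4N)$ from $X_{i+1}$. Move the root there and take $\eta_{i+1}=\theta_i/(8N)$. This completes the induction.

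If $i=n$, they all lead to the same output. One endpoint of the interval gives a pair $(f,\alpha)$ with

$$|T_f(x)-\alpha|\ge\theta_n\varepsilon^{p_n},\qquad \varepsilon/2\le|x-\alpha|\le3\varepsilon/2.$$

All answers from earlier runs are unchanged. By (E), $W_n$ realises all forms at the new pair, so another round can begin.

**Passage to the limit.** Begin with $V=\mathbb R[x]$. In round $l$, with starting point $x^{(l)}$, take $\varepsilon$ so small that

$$0<|x^{(l)}-\alpha|<1/l,\qquad |T_f(x^{(l)})-\alpha|>|x^{(l)}-\alpha|^{p_n+1/l}. \tag{11}$$

With the output fixed, these inequalities survive small changes of $\alpha$. Each round can be made to change $f$ and $\alpha$ as little as we wish. We may thus arrange that the polynomials converge locally uniformly in $\mathbb C$, that the roots converge, that $z$ stays in a compact subset of $Z_0$, and that every inequality (11) persists at the limit root. By continuity of the functionals, the limit function gives the same answers, hence the same output, in every run. So (11) excludes each order $q>p_n$. ∎

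### B. Classes of Codimension $m$

We treat two cases together. In case (L), $R$ is affine and the information is linear, so $U(z)$ does not depend on $z$. In case (H), $R$ is smooth and the information is Hermite, so $V$ is an ideal.

For a finite-dimensional space $U\subset\mathbb R[\lambda]$ containing 1, put $U^+=AU+BU$, with the following definitions.

| Case | $AG$ | $BG$ | $d(U)$ |
|---|---|---|---|
| (L) | $\lambda G$ | $G$ | $\dim U^+-\dim U-1$ |
| (H) | $G$ | $dG/d\lambda$ | $\dim U^+-\dim U$ |

Multiplication by $\lambda$ in case (L), and differentiation in case (H), maps $U^+/U$ onto $U^{++}/U^+$. Hence $0\le d(U^+)\le d(U)$.

We say that a form has *cost $E$ at level $i$* if the construction below realises it, under (9), by an element of $W_i$ of norm $O(\varepsilon^{-E})$.

**Level zero.** Since $V$ has finite codimension, it contains $K+n+1$ independent polynomials. Let $X_0$ be the zero set of their Wronskian. Inverting the Wronski matrix realises any fixed form on polynomials of degree at most $K+n$. The realisation is rational in $\alpha$ and bounded near $\alpha_0\notin X_0$, so the cost is 0. Let $W$ consist of the elements of $V$ whose degree exceeds the largest degree of the chosen polynomials by at most $n$.

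**Raising the level.** Let $v\in W_{i-1}$ realise a fixed form $\psi$ on $U^+$. We construct $u\in W_i$ that realises on $U$ the form

$$\psi\circ A+\gamma\,\psi\circ B,\qquad\text{with}\quad |\gamma|\le C\varepsilon^{-p_{i-1}},\quad \|u\|\le C\varepsilon^{-p_{i-1}}\|v\|. \tag{12}$$

In case (H), take $X_i=\{y_i\}$ and

$$\gamma=\frac1{\alpha-y_i},\qquad u=\frac{x-y_i}{\alpha-y_i}\,v=\big(1+\gamma(x-\alpha)\big)v.$$

Then (12) follows from Leibniz's rule.

In case (L), the coefficients of $v=v_\alpha$ are rational in $\alpha$, and $\langle G,v_\alpha\rangle_\alpha=\psi(G)$ identically. As in the classical factorisation of a linear differential operator, set

$$\gamma=\frac{\partial_\alpha(L_iv_\alpha)}{L_iv_\alpha},\qquad u=\gamma v_\alpha-\partial_\alpha v_\alpha,$$

with $\gamma=0$ if $L_iv_\alpha\equiv0$. Then $u\in W_i$. Differentiating the identity gives $-\langle G,\partial_\alpha v_\alpha\rangle_\alpha=\psi(\lambda G)$ for $G\in U$, so $u$ realises the form in (12).

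Put into $X_i$ the zeros and poles of $L_iv_\alpha$ and of the coefficients of $v_\alpha$, omitting functions that vanish identically. These points depend only on $L_1,\dots,L_i$. The logarithmic derivative of a rational function is at most its number of zeros and poles divided by the distance to them. Thus (9) gives both bounds in (12). We use this step for finitely many forms, chosen independently of the $L_j$. All degrees, and the sizes of the $X_i$, are therefore bounded independently of the $L_j$.

It remains to remove the term $\gamma\,\psi\circ B$. Take a basis $G_1,G_2,\dots$ of $U$ with strictly decreasing degrees. A form has *height at most $h$* if it vanishes on all $G_l$ with $l>h$.

*Lemma 2:* Let $1\in U$ and $d=d(U)$, and let the degrees in $U$ be at most $K+n-i$.

(i) A form of height at most $h$ has cost at most $h\,p_{i-1}+(d+1)\Sigma_{i-1}$ at level $i$.

(ii) If $\dim U=m+1$ and $i\ge1$, then $d\le m$, and every form has cost at level $i$ at most

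$$(m-d+1)p_{i-1}+(m+d+1)p_{i-2}+(d+1)\Sigma_{i-2}. \tag{13}$$

*Proof:* (i) We use induction on $i$, and for fixed $i$ on $h$. The cases $i=0$ and $h=0$ are clear. Let $\phi$ have height at most $h$, where $1\le h\le\dim U$.

Let $Y$ consist of the elements of $U^+$ of degree less than $\deg AG_h$. The space $Y\cap AU$ is spanned by the $AG_l$ with $l>h$. So there is a form $\psi$ on $U^+$ with $\psi\circ A=\phi$ and $\psi|_Y=0$.

We have $\dim Y\ge\dim U-h$. In case (L), $Y$ also contains $1\notin AU$, which adds one dimension. In both cases $\psi$ has height at most $h+d$. Since $\deg BG<\deg AG$, the form $\psi\circ B$ has height at most $h-1$.

Realise $\psi$ at level $i-1$ and apply (12). The cost of $u$ is at most

$$p_{i-1}+(h+d)p_{i-2}+(d+1)\Sigma_{i-2}=p_{i-1}+(h-1)p_{i-2}+(d+1)\Sigma_{i-1}.$$

Let $\tilde w$ realise $\psi\circ B$ at level $i$. The cost of $\gamma\tilde w$ is at most $h\,p_{i-1}+(d+1)\Sigma_{i-1}$. Hence $u-\gamma\tilde w$ realises $\phi$ within the stated cost.

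(ii) Put $U^\circ=\{G\in U:BG\in AU\}$. Then $B$ induces an isomorphism $U/U^\circ\to U^+/AU$. In case (L), $\dim U^\circ=m-d$ and $1\notin U^\circ$. In case (H), $\dim U^\circ=m-d+1$ and $1\in U^\circ$. In particular $d\le m$.

Choose a basis of $U^\circ$ with distinct degrees, and extend it by elements $H_l$ to a basis of $U$ with distinct degrees. Define

$$\pi:U^+\to U,\qquad \pi(AG)=G,\qquad \pi(BH_l)=0.$$

The map $J=\pi B$ on $U$ lowers degrees, so it is nilpotent. Its rank is at most $m-d$; in case (H) this uses $B1=0$. Hence $J^{m-d+1}=0$.

For any $\phi$, the form $\phi\circ\pi$ has height at most $m+d+1$. In case (H) this number is $\dim U^+$. In case (L) it is $\dim U^+-1$, and $\pi(1)=0$ because one $H_l$ is constant. By (i) and (12), a form $\phi+\gamma\,\phi\circ J$ is realised at cost at most

$$p_{i-1}+(m+d+1)p_{i-2}+(d+1)\Sigma_{i-2}.$$

Apply this to $\phi,\ \phi\circ J,\dots,\phi\circ J^{m-d}$. The last of these has no error term. Substituting backwards realises $\phi$ and introduces at most $m-d$ factors of size $O(\varepsilon^{-p_{i-1}})$. This gives (13). ∎

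*Theorem 2:* Let $\mathcal C$ be a class of codimension $m\ge0$, and consider a method with $n\ge1$ evaluations. Assume either that $R$ is affine and the information is linear, or that the information is Hermite. Then there is $(f,\alpha)\in\mathcal C$, with $f$ entire, at which the method has no order above $P_n(m)$. For all $m$ and $n$, the order $P_n(m)$ is attained with function values alone on a class of codimension $m$ with affine $R$.

*Proof:* In case (L) take $Z_0=R^{-1}(0)$.

In case (H), the constants of Lemma 2 must be uniform in $z$. The proof involves $U(z)$, its first $n$ successors $U^+,U^{++},\dots$, the space $U^\circ$, and the parts of these of bounded degree. Their dimensions are determined by the ranks of finitely many matrices that are continuous in $z$. Maximising these ranks in turn gives a nonempty open subset of $R^{-1}(0)$ on which they are all constant. There the bases, the map $\pi$ and the extensions $\psi$ can be chosen continuously near any point, taking $\psi$ to be zero on an orthogonal complement. Let $Z_0$ be a small relatively compact neighbourhood of such a point.

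Take $p_i=P_i(m)$, so that $p_i=(m+1)p_{i-1}+\Sigma_{i-1}$ for $i\ge1$. Let $d=d(U(z))$. If $d=0$, Lemma 2(i) with $h=m+1$ gives cost at most $p_i$.

If $d\ge1$, use (13). For $i=1$ it equals $m-d+1\le p_1$. For $i\ge2$, the difference between $p_i$ and (13) is

$$d\,(p_{i-1}-\Sigma_{i-2})-(m+d)p_{i-2}=m(d-1)\,p_{i-2}\ge0.$$

Thus (E) holds, and Lemma 1 gives the bound. Method II attains it by Particular Cases (a) and (c). ∎

Subtracting consecutive equations in (3) gives $P_n=(m+2)P_{n-1}-mP_{n-2}$ for $n\ge2$. Therefore

$$\lim_{n\to\infty}P_n(m)^{1/n}=\frac{m+2+\sqrt{m^2+4}}2. \tag{14}$$

*Remark 2:* For homogeneous linear $R$ and linear information, the best limiting efficiency index is only of order $\sqrt m$.

Indeed, for $(f,\alpha)\in\mathcal C$ the form $\psi=-\langle\cdot,f\rangle_\alpha$ on $U^+$ then vanishes on $U$. Hence $\psi\circ B=0$, and $\psi\circ A$ is the right side of (10). Lemma 1 uses the norm bound only for this form. For the others it needs only solvability, which Lemma 2(i) supplies.

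Apply Lemma 2(i) and (12) to a basis of the forms on $U^+$ that vanish on $U$. Their heights are at most $2m+1$, so the order is at most $p_n$, where

$$p_i=p_{i-1}+(2m+1)p_{i-2}+(m+1)\Sigma_{i-2}.$$

This sequence has growth rate $\sqrt{2m}+O(1)$. On the class $c_2=\dots=c_{m+1}=0$, Method I attains $p_i=\Sigma_i+mp_{i-2}$, with growth rate $\sqrt m+O(1)$.

### C. One Vanishing Taylor Coefficient

The error constants of PFM4 and PFM8 vanish on classes of the form $c_k=0$. For each such class, the fact that the nodes are real gives an exact bound.

*Theorem 3:* Let $k\ge2$ and $n\ge2$. The maximal order on the class $f^{(k)}(\alpha)=0$ of methods with $n$ evaluations and Hermite information is $Q_n(k)$. Method I attains it for all $k$ simultaneously.

*Proof:* Attainment is Particular Case (b). We verify (E) with $p_i=Q_i(k)$ and $U=\operatorname{span}\{1,\lambda^k\}$.

Let $F$ generate the ideal $V$; all its zeros are real. Take for $X_0$ its zero set, and for $W$ its multiples of degree at most $\deg F+n+k$. Put $X_j=\{y_j\}$, and add $(y_1+y_2)/2$ to $X_2$.

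List the numbers $1/(\alpha-y)$, where $y$ runs over $y_1,\dots,y_i$ and the zeros of $F$ with multiplicity, as $\zeta_1,\zeta_2,\dots$ with $|\zeta_1|\ge|\zeta_2|\ge\cdots$. Append zeros if there are fewer than $k$. By (9),

$$1+|\zeta_l|\le C\varepsilon^{-p_{i-l}}. \tag{15}$$

With $t=x-\alpha$, write $v=\prod_l(1+\zeta_lt)=\sum_rS_rt^r$. Then $v\in W_i$ and

$$\|v\|\le C\prod_l(1+|\zeta_l|)\le C\varepsilon^{-\Sigma_i}.$$

The coefficients of $t^0$ and $t^k$ in $t^kv$ are $(0,1)$. It remains to obtain $(1,0)$ at cost at most $\Sigma_i+p_{i-k}$. If $\zeta_k=0$, then $v$ does this. Otherwise we use one of

$$w_r=v\cdot\Big(1-\frac{S_k}{S_{k-r}}\,t^r\Big),\qquad r=1,2,$$

together with $|S_k|\le C|\zeta_1\cdots\zeta_k|$.

We claim that, for some $c>0$ depending only on the number of factors, one of the following holds:

(a) $|S_{k-1}|\ge c\,|\zeta_1\cdots\zeta_{k-1}|$;

(b) $|S_{k-2}|\ge c\,|\zeta_1\cdots\zeta_{k-2}|$ and $|\zeta_k|\ge c\,|\zeta_{k-1}|$.

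If $|\zeta_k/\zeta_{k-1}|$ is small, one term dominates $S_{k-1}$ and (a) holds. So it suffices to exclude a sequence along which $S_{k-1}/(\zeta_1\cdots\zeta_{k-1})$ and $S_{k-2}/(\zeta_1\cdots\zeta_{k-2})$ both tend to zero. Scale such a sequence so that $|\zeta_{k-1}|=1$. A subsequence of the polynomials

$$\prod_{l<k}(t+1/\zeta_l)\prod_{l\ge k}(1+\zeta_lt)$$

converges. The limit has only real zeros, has degree at least $k-1$, and vanishes to order at most $k-2$ at 0. Yet its derivative of order $k-2$ has a multiple zero at 0. For a polynomial with only real zeros, Rolle's theorem then forces a zero of order at least $k$ at 0. This contradiction proves the claim.

In case (a), $w_1$ has cost at most $\Sigma_i+p_{i-k}$, as required. In case (b),

$$\|w_2\|\le C(1+|\zeta_k|)^3\prod_{l\ne k-1}(1+|\zeta_l|), \tag{16}$$

so the cost is at most $\Sigma_i-p_{i-k+1}+3p_{i-k}$. By (3), $p_{j+1}\ge2p_j$ for every $j\ne0$. This settles $i\ne k$.

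Let $i=k$ in case (b). The bound just found is $\Sigma_k+2$, and we need $\Sigma_k+1$. Estimate (16) gives this if $|\zeta_k|\le\varepsilon^{-3/4}$. It also gives it if $k\ge3$ and $|\zeta_{k-2}|\le k/(\eta\varepsilon)$, because then $p_2=2$.

In the remaining case, $\zeta_1,\dots,\zeta_k$ all come from $y_1,\dots,y_k$, and by (9) the last two come from $y_1,y_2$. Terms of $S_{k-1}$ that involve a zero of $F$ omit at least two of these $k$ factors. Hence

$$\frac{S_{k-1}}{\zeta_1\cdots\zeta_k}=(2\alpha-y_1-y_2)+\sum_{l\le k-2}\frac1{\zeta_l}+O(\varepsilon^{3/2}).$$

The first term has modulus at least $2\eta\varepsilon$, and the sum has modulus at most $\eta\varepsilon$. So $|S_k/S_{k-1}|\le C/\varepsilon$, and $w_1$ has cost at most $\Sigma_k+1$. Thus (E) holds, and Lemma 1 applies. ∎

By (3), $Q_n(k)^{1/n}$ tends to the root $\rho>2$ of $\rho^k(\rho-2)=\rho-1$.

## IV. Results on Test Functions

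The entries below are exact consequences of the theorems, not floating-point experiments. Table I lists maximal orders under the hypotheses of Theorems 2 and 3.

**TABLE I.** Maximal orders with $n$ evaluations.

| Class | $n=2$ | $3$ | $4$ | $5$ | $6$ | Limiting index |
|---|---|---|---|---|---|---|
| All functions | 2 | 4 | 8 | 16 | 32 | 2 |
| $c_4=0$, Hermite data | 2 | 4 | 9 | 18 | 37 | 2.059 |
| $c_3=0$, Hermite data | 2 | 5 | 10 | 21 | 45 | 2.118 |
| $c_2=0$, Hermite data | 3 | 6 | 14 | 31 | 70 | 2.247 |
| Best class with $m=1$ | 5 | 13 | 34 | 89 | 233 | 2.618 |
| Best class with $m=2$ | 10 | 34 | 116 | 396 | 1352 | 3.414 |

By the error equations of [1], PFM4 has order 5 when $c_3=0$, and PFM8 has order 9 when $c_4=0$. Both are best possible for Hermite information. When $c_3=0$, however, four evaluations allow order 10, whereas [1] reports 9 for PFM8 on $x+\sin^2x$.

**TABLE II.** Exact orders at $\alpha=0$.

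| Function | Method | $\sigma_1,\sigma_2,\dots$ | $n=2$ | $3$ | $4$ | $5$ |
|---|---|---|---|---|---|---|
| $e^x-1$ | I | $1,2,3,4,\dots$ | 2 | 4 | 8 | 16 |
| $e^x-1-x^3/6$ | I | $1,2,4,5,\dots$ | 2 | 5 | 10 | 21 |
| $x+\sin^2x$ | I | $1,2,4,6,\dots$ | 2 | 5 | 11 | 24 |
| $\sin x$ | I | $1,3,5,7,\dots$ | 3 | 7 | 17 | 41 |
| $e^x-1$ | II | $2,3,4,5,\dots$ | 5 | 13 | 34 | 89 |

If $c_2c_3c_4\ne0$, equation (6) gives $e_3\sim-c_2c_3e_0^4$ and $e_4\sim-c_2^2c_3c_4e_0^8$ for Method I. These are the error equations of PFM4 and PFM8, so the gain on exceptional functions leaves the usual error constants unchanged. For $x+\sin^2x$ it gives $e_3\sim\frac23e_0^5$ and $e_4\sim\frac4{135}e_0^{11}$. These comparisons count evaluations only, and the neighbourhood in which the exponents are read correctly depends on $f$.

Finite codimension is essential for an exponential bound. Suppose that $f$ is known to be odd about $\alpha$, and put $x^*=2\alpha-x_0$. For $M\ge2$, the values $f(x_0),\dots,f^{(M-1)}(x_0)$ determine a polynomial $\tau$ with

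$$f(x^*+t)=-f(x_0-t)=\tau(t)+O(t^M).$$

Given $y$, solve $\tau(t)=f(y)$ near zero and replace $y$ by $y-t$. The new distance to $x^*$ is $O(|y-x^*|^M)$. Starting from $y=x_0$ and returning $(x_0+y)/2$ gives order $M^{n-M+1}$ with $n\ge M$ evaluations. Since $M$ is arbitrary, the efficiency index on this class is unbounded.

## V. Concluding Remarks

For affine relations with linear information, and for smooth relations with Hermite information, $m$ relations at the root raise the Kung–Traub bound to $P_n(m)$ and no further. For one vanishing Taylor coefficient and Hermite information, the exact maximum is $Q_n(k)$. Both maxima are reached by methods that remain optimal at every simple root. We have not settled whether Theorem 2 holds for nonlinear relations combined with non-Hermite information, or what the exact order on the class $c_k=0$ is for such information.

## References

[1] G Thangkhenpau and S. Panday, "Efficient families of multipoint iterative methods for solving nonlinear equations," *Engineering Letters*, vol. 31, no. 2, 2023.

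[2] H. T. Kung and J. F. Traub, "Optimal order of one-point and multipoint iteration," *Journal of the ACM*, vol. 21, no. 4, pp. 643–651, 1974.

[3] H. Woźniakowski, "Maximal order of multipoint iterations using n evaluations," in *Analytic Computational Complexity*, Academic Press, 1976.

[4] M. J. Colbrook, "Adversarial Wronskians: A proof of the Kung–Traub conjecture," arXiv:2610.40660, 2026.

[5] R. A. Castro Marín, "Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations," arXiv:2611.08801, 2026.

[6] A. M. Ostrowski, *Solution of Equations and Systems of Equations*, Academic Press, 1966.

[7] J. F. Traub, *Iterative Methods for the Solution of Equations*, Prentice-Hall, 1964.

[8] D. K. R. Babajee, "On the Kung-Traub conjecture for iterative methods for solving quadratic equations," *Algorithms*, vol. 9, no. 1, 2016.

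[9] G. M. Trojan, "Lower bounds and fast algorithms for sequence acceleration," *Journal of the ACM*, vol. 31, no. 2, 1984.

[10] R. Brent, S. Winograd and P. Wolfe, "Optimal iterative processes for root-finding," *Numerische Mathematik*, vol. 20, pp. 327–341, 1973.
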